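# The Number of Measurements Needed for Exact Support Recovery of Block Sparse Signals under Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The support of a block $K$-sparse signal can be recovered from noisy linear measurements when every nonzero block is a constant factor larger than the noise. With $M$ blocks, guarantees based on the restricted isometry property need on the order of $K\log(M/K)$ measurements or more. This paper shows that fewer suffice. For a fixed block length, $M$ polynomial in $K$, and any fixed factor larger than 2, the optimal number over all matrices and decoders is of order $K\log(M/K)/\log\log(M/K)$. Our sufficient and necessary conditions are asymptotically within a factor of two. A polynomial-time decoder also succeeds with $o(K\log(M/K))$ measurements. For long blocks, we find the optimal number with its exact leading constant.

## I. Introduction

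Compressed sensing [1], [2] studies the recovery of a structured signal $x$ from
$$y=Ax+e, \tag{1}$$
where $A$ is a sensing matrix with $m$ rows and $e$ is noise. In many applications the nonzero entries of $x$ come in groups. To model this, split $x\in\mathbb R^{Md}$ into blocks $x[1],\dots,x[M]\in\mathbb R^d$, and split $A$ into the corresponding $m\times d$ blocks $A[i]$. For $S\subseteq\Omega=\{1,\dots,M\}$, let $A[S]$ consist of the blocks indexed by $S$.

**Definition 1** ([3]). The support of $x$ is $T=\{i:x[i]\ne0\}$. The signal is block $K$-sparse if $|T|\le K$.

We consider exact recovery of $T$, for all block $K$-sparse signals and all noise vectors, under the conditions
$$\|e\|_2\le\varepsilon,\qquad \|x[i]\|_2>C\varepsilon\quad(i\in T). \tag{2}$$

**Definition 2.** A matrix $A$ is $(K,C)$-identifying if every $A[i]$ has spectral norm at most 1, and some decoder returns $T$ from $(y,\varepsilon)$ whenever $\varepsilon>0$, $x$ is block $K$-sparse and (2) holds. The least number of rows of such a matrix is denoted by $m^*$.

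Logarithms are natural unless marked otherwise. We assume $K\ge4$ and $M\ge2K$, and write
$$L=\log(M/K).$$

Most guarantees for this problem use the block restricted isometry property (RIP) [4]. Let $\delta<1/\sqrt{K+1}$ be the block RIP constant of order $K+1$. Wen et al. [5] proved that block orthogonal matching pursuit (BOMP) recovers $T$ with $C=2/(1-\sqrt{K+1}\,\delta)$. Li and Wen [6] lowered this to
$$C=\frac1{\sqrt{1-\delta}}+\frac{\sqrt{1+\delta}}{1-\sqrt{K+1}\,\delta},$$
and gave a necessary condition for BOMP. They motivate weaker conditions by the measurements saved. This raises the question of how small $m$ can be for a given $C$.

To our knowledge, the best upper bound for constant $C$ is $O(Kd+KL)$, which follows from the block RIP of Gaussian matrices [4]. This order is necessary for the RIP and for stable recovery of the signal itself [2, Ch. 10], [7]. The available lower bounds for the support are much smaller. They are $2Kd$ and the packing bound of order $KL/\log(CK)$ from the theory of Euclidean superimposed codes [8]–[10]. The packing bound is only $O(K)$ when $M$ is polynomial in $K$. Bounds such as those in [11] concern random noise.

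This paper closes the gap for short blocks when $M$ is polynomial in $K$, and neither previous bound turns out to be tight. It also settles the case of long blocks.

Section II states the results, Sections III–V prove them, and Section VI concludes. Two auxiliary results are proved in Sections VII and VIII.

## II. Main Results

We begin with a sufficient condition.

**Theorem 1.** *Let $C>2$, let $p$ be a prime, and let $r,s$ be positive integers with $p^{r+1}\ge M$ and $K\le s\le2K$. Suppose that*
$$\Gamma:=\log\frac{(C-2)p}{49r\sqrt K}>0,$$
*and that either $s=2K$ or*
$$C(C-2)(s-K)\ge578\,e^{4\Gamma}. \tag{3}$$
*Then*
$$m^*\le p^2d+4Kd+\Big\lceil\frac{s(L+3)}{\Gamma}\Big\rceil. \tag{4}$$

The proof is in Section III. The necessary conditions start from the following observation.

**Lemma 1.** *If $A$ is $(K,C)$-identifying, then $m\ge2Kd$, and every block $K$-sparse $h$ satisfies*
$$\|Ah\|_2\ge\frac2C\max_i\|h[i]\|_2. \tag{5}$$

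*Proof.* Two block $K$-sparse signals $x,x'$ that satisfy (2) and have different supports must obey $\|A(x-x')\|_2>2\varepsilon$. Otherwise $y=A(x+x')/2$ is consistent with both.

If $m<2Kd$, some nonzero block $2K$-sparse $h$ has $Ah=0$. Write $h=x-x'$ with disjoint supports of size at most $K$, and take $\varepsilon$ small. This is a contradiction.

If (5) fails at the index $i$, choose $\varepsilon>0$ with $\|Ah\|_2\le2\varepsilon$ and $\|h[i]\|_2>C\varepsilon$. Let $x'$ have sufficiently large blocks on the support of $h$ with $i$ removed, and zero blocks elsewhere. Then $x'$ and $x=x'+h$ give a contradiction. ∎

In particular, no matrix is $(K,C)$-identifying for $C<2$.

**Theorem 2.** *Let $C\ge2$ and $0<\theta\le1/2$. Put $k=\lfloor(1-\theta)K/2\rfloor$ and $q=\lfloor M/k\rfloor$. Then*
$$m^*\ge\frac{2k\log(q/3)}{\log\big(1+800\,C^2\theta^{-4}\log q\big)}. \tag{6}$$

The proof is in Section IV. The two theorems give the main conclusion of the paper.

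**Corollary 1.** *Fix $a>1$ and $C_0>2$. Let $M\le K^a$ and $C\ge C_0$.*

*(i) There are constants $c_1,c_2>0$, depending only on $a$ and $C_0$, such that*
$$c_1\Big(Kd+\frac{KL}{\log(C+L)}\Big)\le m^*\le c_2\Big(Kd+\frac{KL}{\log(C+L/d)}\Big). \tag{7}$$

*(ii) If $C$ is fixed, $L\to\infty$ and $d=L^{o(1)}$, then*
$$(1-o(1))\frac{KL}{\log L}\le m^*\le(2+o(1))\frac{KL}{\log L}. \tag{8}$$

*Proof.* For the lower bound in (7), take $\theta=1/2$. Then $k\ge K/8$ and $3M/K\le q\le8M/K$. Combine (6) with $m^*\ge2Kd$. For the lower bound in (8), take $\theta=1/\log L$.

For the upper bounds, take $r=\lceil2a\rceil$, so that $p^{r+1}\ge M$ whenever $p\ge\sqrt K$. We choose $p\in[P,2P]$ by Bertrand's postulate.

For (7), set $\Lambda=1$ if $C\ge L/d$, and $\Lambda=\sqrt{L/d}$ otherwise. Take $s=2K$ and $P=98r\sqrt{K\Lambda}/(1-2/C_0)$. Then
$$\Gamma\ge\log(2C\sqrt\Lambda)\ge\tfrac14\log(C+L/d).$$
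In both cases $p^2d=O(Kd\Lambda)$ is at most a constant multiple of the right side of (7).

For (8), take $s=K+\lceil\sqrt K\rceil$ and $P=\sqrt{KL/d}\,/\log L$. Then $\Gamma=(\frac12+o(1))\log L$ and $p^2d+4Kd=o(KL/\log L)$. Condition (3) eventually holds because $e^{4\Gamma}=O(L^2)=O(\log^2K)$. ∎

**Remark 1.** The two sides of (7) have the same order if $d\le L^{1-c}$, or $d\ge cL$, or $C\ge L^c$, for a fixed $c>0$. For fixed $d$ and $C$, (8) improves the previous upper bound by a factor of order $\log L$. When $M=K^a$, it improves the previous lower bound by a factor of order $L/\log L$. The ratio $C$ may be arbitrarily close to 2, which is the limit even for an orthogonal matrix.

**Remark 2.** Gaussian matrices do not attain (8). In its regime, let $d=1$ and $m\ge2K$, and let the columns $a_j$ be independent and uniform on the unit sphere. With high probability, at least $K-1$ of the correlations $\langle a_1,a_j\rangle$, $j\ne1$, exceed $\sqrt{L/m}$. Sum $K-1$ such columns. Given the correlations, the part of the sum orthogonal to $a_1$ has mean square at most $K$. So $a_1$ lies within $O(\sqrt{m/(KL)})$ of their span, in probability. By (5), a constant $C$ requires $m=\Omega(KL)$.

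The decoder in Theorem 1 searches over all supports. Part of the saving is available in polynomial time.

**Theorem 3.** *Fix $a>1$, $C>2$ and $d$. If $M\le K^a$ and $L$ is sufficiently large, there is a $(K,C)$-identifying matrix with*
$$m=O\big(KL/\sqrt{\log L}\big).$$
*Its decoder uses $\mathrm{poly}(M)\log(2+\|y\|_2/\varepsilon)$ arithmetic operations and solves $d$ linear programs of polynomial size.*

For long blocks the leading constant can be found exactly, without assuming $M\le K^a$.

**Theorem 4.** *Fix $C>2$. If $K\to\infty$, $L\to\infty$ and $d/L\to\infty$, then*
$$m^*=(1+o(1))\,Kd\,\max\Big\{2,\ \frac{C^2}{C^2-4}\Big\}.$$

Theorems 3 and 4 are proved in Section V.

## III. Proof of Theorem 1

We stack two matrices. The second has too few rows to be well conditioned, so it determines $x$ only coarsely. The first is so incoherent that the coarse error hardly affects any single block. An incoherent matrix was combined with an RIP matrix in [13] for a related estimation problem. The saving here comes from giving up the RIP.

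**Lemma 2.** *Let $K\ge2$, $M\ge2K$ and $n\ge4Kd$. There is an $n\times Md$ matrix $G$, with blocks of spectral norm at most 1, such that*
$$\|Gh\|_2\ge\frac1{17}\exp\Big(-\frac{t(L+3)}{n-2Kd}\Big)\|h\|_2$$
*for every integer $K\le t\le2K$ and every block $t$-sparse $h$.*

The proof is in Section VIII. Apply the lemma with $n=4Kd+\lceil s(L+3)/\Gamma\rceil$. The exponential factor is then at least $e^{-\Gamma}$ for $t=s$, and at least $e^{-2\Gamma}$ for $t=2K$.

The incoherent matrix is DeVore's [12]. Choose $M$ distinct polynomials of degree at most $r$ over $\mathbb F_p$. Let the columns of $Q\in\mathbb R^{p^2\times M}$ be the indicator vectors of their graphs, divided by $\sqrt p$. These are unit vectors with pairwise inner products in $[0,r/p]$.

Put $\beta=C/2-1$, $A_1=Q\otimes I_d$ and
$$A=\frac1{\sqrt{1+\beta}}\begin{pmatrix}A_1\\ \sqrt\beta\,G\end{pmatrix}. \tag{9}$$
Its blocks have spectral norm at most 1, and its number of rows is the right side of (4).

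Let $x,x'$ be block $K$-sparse signals that satisfy (2) and have supports $T\ne T'$. Put $h=x-x'$. It suffices to show $\|Ah\|_2>2\varepsilon$, since then all admissible signals consistent with $y$ have the same support.

Suppose first that $|T\cup T'|\le s$, and take $i\in T\triangle T'$. The vector $A_1[i]^{\mathsf T}A_1h$ differs from $h[i]$ by at most $(r/p)\sum_{j\ne i}\|h[j]\|_2$. Hence
$$
\begin{aligned}
C\varepsilon<\|h[i]\|_2&\le\|A_1h\|_2+\frac rp\sqrt{2K}\,\|h\|_2\\
&\overset{(a)}\le\|A_1h\|_2+\beta\|Gh\|_2\overset{(b)}\le(1+\beta)\|Ah\|_2 .
\end{aligned}
$$
Here (a) uses Lemma 2, the definition of $\Gamma$ and $17\sqrt2<49/2$, and (b) is the Cauchy–Schwarz inequality. Since $1+\beta=C/2$, the claim follows.

Suppose next that $|T\cup T'|>s$. Then $s<2K$, so (3) holds. Also $|T\triangle T'|>2(s-K)$, so $\|h\|_2^2>2(s-K)C^2\varepsilon^2$. Therefore
$$\|Ah\|_2^2\ge\frac{C-2}{C}\cdot\frac{e^{-4\Gamma}}{289}\|h\|_2^2>4\varepsilon^2 .\qquad∎$$

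## IV. Proof of Theorem 2

Let $A$ be $(K,C)$-identifying, and let $a_i$ be the first column of $A[i]$. Write $V_S=\operatorname{span}\{a_j:j\in S\}$. We have $\|a_i\|_2\le1$. By Lemma 1, $m\ge K$ and
$$\operatorname{dist}(a_i,V_S)\ge2/C\qquad(i\notin S,\ |S|\le K-1). \tag{10}$$

### A. Main Analysis

We show that the columns form a reliable code for a Gaussian channel whose signal-to-noise ratio is only $O(C^2\theta^{-4}\log q)$. The sectioned codebook is that of sparse superposition codes [14], and capacity arguments are standard in sparse recovery [11], [15]. The new step is to build a decoder from (10) alone.

Choose disjoint sets $\Omega_1,\dots,\Omega_k\subseteq\Omega$ of size $q$, noting that $k\ge1$ and $q\ge4$. Let $J_1,\dots,J_k$ be independent, with $J_l$ uniform on $\Omega_l$. Put $X=\sum_la_{J_l}$. Then
$$\mathbb E\|X-\mathbb EX\|_2^2\le k\le K/2. \tag{11}$$

If $\theta^2K<100\log q$, the packing argument of [9] suffices. By (10), the $q^k$ values of $X$ are $2/C$-separated. By (11), at least half lie within $\sqrt K$ of $\mathbb EX$. Comparing volumes gives
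$$q^k/2\le(1+C\sqrt K)^m\le(1+2C^2K)^{m/2},$$
which implies (6).

Now assume $\theta^2K\ge100\log q$, and set
$$N=\Big\lfloor\frac\theta{10}\sqrt{\frac K{\log q}}\Big\rfloor\ge1,\qquad w=\frac{CK}{2N},\qquad\sigma=\frac{\theta K}4 .$$
Since $\lfloor u\rfloor\ge u/2$ for $u\ge1$, we have $w\le10C\theta^{-1}\sqrt{K\log q}$. Consider
$$Y=wX+\frac\sigma{\sqrt m}Z,$$
where $Z$ is an independent standard Gaussian vector in $\mathbb R^m$. The Gaussian capacity bound and (11) give
$$I(J_1,\dots,J_k;Y)\le\frac m2\log\Big(1+\frac{w^2k}{\sigma^2}\Big)\le\frac m2\log\big(1+800\,C^2\theta^{-4}\log q\big). \tag{12}$$

In the next subsection we construct estimators $\hat J_l(Y)$ with
$$\mathbb P(\hat J_l\ne J_l)\le1/q. \tag{13}$$
Fano's inequality then gives
$$I(J_l;Y)\ge\log q-\log2-\frac{\log q}q\ge\log(q/3).$$
Since the $J_l$ are independent, the left side of (12) is at least $\sum_lI(J_l;Y)\ge k\log(q/3)$. This proves (6).

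### B. Proof of Inequality (13)

For $i\in\Omega$ and $z\in\mathbb R^m$, define
$$F_i(z)=\min_{S\subseteq\Omega\setminus\{i\}}\big\{\operatorname{dist}(z,V_S)+|S|\big\}.$$
This function is 1-Lipschitz. Adding $j$ to a minimizing set shows that
$$|F_i(z+ta_j)-F_i(z)|\le1\qquad(j\ne i,\ t\in\mathbb R). \tag{14}$$
Thus a column other than $a_i$ has a bounded effect, however large its coefficient is.

Fix $l$ and $i\in\Omega_l$. The vector $Y_l=Y-wa_{J_l}$ is independent of $J_l$. Define
$$\phi_i(t)=\mathbb EF_i(Y_l+ta_i).$$

We first show that $\phi_i$ grows. Let $z=w\sum_{l'\ne l}a_{J_{l'}}$, so that $F_i(z)\le k-1$. If $i\notin S$ and $|S|\le K-k$, then $S\cup\{J_{l'}:l'\ne l\}$ has at most $K-1$ elements and omits $i$. By (10),
$$\operatorname{dist}(z+Nwa_i,V_S)\ge2Nw/C=K.$$
Every larger set $S$ costs at least $K-k+1$. Hence $F_i(z+Nwa_i)\ge K-k+1$.

The Gaussian term changes each expectation by at most $\sigma$. Therefore
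$$\phi_i(Nw)-\phi_i(0)\ge K-2k-2\sigma\ge\theta K/2.$$
Consequently there is a deterministic $t_i\in\{0,w,\dots,(N-1)w\}$ with
$$\phi_i(t_i+w)-\phi_i(t_i)\ge\frac{\theta K}{2N}\ge5\sqrt{K\log q}. \tag{15}$$

We next bound the fluctuations. For fixed $t$, let $f=F_i(Y_l+ta_i)$. As a function of $Z$, it is $\sigma/\sqrt m$-Lipschitz. By (14), changing one index $J_{l'}$ changes it by at most 2. Apply Gaussian concentration given the indices, and then the bounded differences inequality to $\mathbb E_Zf$ [16]. This gives
$$\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2(\sigma^2/m+k)/2}\le e^{\lambda^2K/2}\qquad(\lambda\in\mathbb R),$$
where the last step uses $m\ge K$. So a one-sided deviation exceeding $u=2\sqrt{K\log q}$ has probability at most $q^{-2}$.

Finally, let $\hat J_l$ maximize
$$U_i=F_i(Y+t_ia_i)-\phi_i(t_i)$$
over $i\in\Omega_l$. Condition on $J_l=j$. By (15),
$$U_j=F_j(Y_l+(t_j+w)a_j)-\phi_j(t_j)\ge3\sqrt{K\log q},$$
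except with probability $q^{-2}$. For each $i\in\Omega_l\setminus\{j\}$, (14) gives
$$U_i\le1+F_i(Y_l+t_ia_i)-\phi_i(t_i)\le1+2\sqrt{K\log q},$$
except with probability $q^{-2}$. Since $K\log q>1$, a union bound proves (13). ∎

## V. Proofs of Theorems 3 and 4

### A. Proof of Theorem 3

We keep the form (9) and replace $G$ by a matrix that can be decoded efficiently. It hashes the signal several times into $KB$ coordinates, and measures each result with the following matrix.

**Proposition 1.** *Let $B=2^b$ with $b\ge8$ an integer, and put $\kappa=B^{4b+2}$. There is a matrix $\Phi$ with $c_0K$ rows and $KB$ columns, where $c_0$ is an absolute constant, that has the following properties. Its columns have norm at most 1. Given $\tau>0$ and $v=\Phi u+e$ with $u$ being $K$-sparse, one can compute a $K$-sparse $\hat u$ with*
$$\|\hat u-u\|_2\le\kappa(\tau+5\|e\|_2)$$
*in $2^B\mathrm{poly}(KB)\log(2+\|v\|_2/\tau)$ operations.*

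The proof is in Section VII. Take
$$b=\big\lfloor\tfrac14\sqrt{\log_2L}\big\rfloor,\qquad\Delta=\lceil100L/b\rceil .$$
For large $L$ we have $b\ge26$, $\Delta\ge12$, $2^B\le M$ and $\kappa\le L^{1/4+o(1)}$.

Let $H_1,\dots,H_\Delta$ be $KB\times M$ zero-one matrices. Each column has a single 1, placed independently and uniformly. Let $H$ be their vertical stack.

Expose the $\Delta t$ ones in a fixed set of $t\le2K$ columns one at a time. Each lands in an occupied row with conditional probability at most $t/(KB)$. So the probability that some such set meets fewer than $11\Delta t/12$ rows is at most
$$\sum_{t=1}^{2K}\Big[\frac{eM}t\Big(\frac{2^{12}t}{KB}\Big)^{\Delta/12}\Big]^t .$$
The bracket is nondecreasing in $t$, and at $t=2K$ it is at most $e^{L+1}2^{-b\Delta/24}=o(1)$. We can therefore fix an $H$ with no such set.

For an expander with this property, the following is known [17], [2, Thm. 13.10]. If $\xi$ is $K$-sparse and $\|H\xi-v\|_1\le\eta$, then any minimizer $\hat\xi$ of $\|\cdot\|_1$ subject to $\|H\hat\xi-v\|_1\le\eta$ satisfies
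$$\|\hat\xi-\xi\|_1\le8\eta/\Delta. \tag{16}$$

Let $\Psi$ be the vertical stack of the matrices $\Delta^{-1/2}\Phi H_j$. Its columns have norm at most 1. Define $A$ by (9), with $G=\Psi\otimes I_d$, $r=\lceil2a\rceil$ and a prime $p\in[\sqrt KL^{1/3},2\sqrt KL^{1/3}]$. The number of rows is
$$d(p^2+c_0K\Delta)=O\big(KL/\sqrt{\log L}\big).$$

After undoing the weights in (9), the decoder has $y_1=A_1x+e_1$ and $y_2=Gx+e_2$, where
$$\|e_1\|_2\le\sqrt{1+\beta}\,\varepsilon,\qquad\|e_2\|_2\le\tau:=\sqrt{1+1/\beta}\,\varepsilon .$$

Fix one of the $d$ positions within a block, and let $\xi\in\mathbb R^M$ collect the entries of $x$ in that position. Each $H_j\xi$ is $K$-sparse. From $y_2$ we obtain the vectors $\Phi H_j\xi+f_j$, where $\sum_j\|f_j\|_2^2\le\Delta\tau^2$. Proposition 1 and the Cauchy–Schwarz inequality give estimates $\hat u_j$ with
$$\sum_j\|\hat u_j-H_j\xi\|_1\le6\sqrt{2K}\,\kappa\Delta\tau .$$
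Apply (16) with this value of $\eta$. Doing so for all $d$ positions yields $\hat x$ with
$$\sum_i\|\hat x[i]-x[i]\|_2\le48\,d\sqrt{2K}\,\kappa\tau .$$

Now put $\tilde x=\hat x+A_1^{\mathsf T}(y_1-A_1\hat x)$. For every $i$, the coherence bound gives
$$\|\tilde x[i]-x[i]\|_2\le\|e_1\|_2+\frac rp\cdot48\,d\sqrt{2K}\,\kappa\tau\le\big(\sqrt{1+\beta}+o(1)\big)\varepsilon .$$
For large $L$ this is at most $(1+\beta)\varepsilon=C\varepsilon/2$. By (2), $T=\{i:\|\tilde x[i]\|_2>C\varepsilon/2\}$. ∎

### B. Proof of Theorem 4

Let $P_S^\perp$ be the orthogonal projection onto the complement of the range of $A[S]$.

*Necessity.* We iterate Welch's trace inequality [18]. Let $A$ be $(K,C)$-identifying. For $i\notin S$ and $|S|\le K-1$, put
$$v(i,S)=\det\big(A[i]^{\mathsf T}P_S^\perp A[i]\big)^{1/d}.$$
By (5), $4/C^2\le v(i,S)\le1$, and $A[S]$ has full column rank.

Fix $S$ with $|S|=t\le K-2$. For $i\notin S$, let $R_i$ be an orthonormal basis matrix for the range of $P_S^\perp A[i]$, and put $\Pi_i=R_iR_i^{\mathsf T}$. For distinct $i,j\notin S$ we have $P^\perp_{S\cup\{j\}}=P_S^\perp-\Pi_j$. The arithmetic-geometric mean inequality gives
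$$\frac{v(i,S\cup\{j\})}{v(i,S)}=\det(I_d-R_i^{\mathsf T}\Pi_jR_i)^{1/d}\le1-\frac{\operatorname{tr}(\Pi_i\Pi_j)}d. \tag{17}$$

The matrix $\sum_{i\notin S}\Pi_i$ has trace $(M-t)d$ and rank at most $m-td$. Hence
$$\sum_{i,j\notin S}\operatorname{tr}(\Pi_i\Pi_j)\ge\frac{(M-t)^2d^2}{m-td}.$$
Each diagonal term equals $d$. So the average of the left side of (17) over distinct $i,j$ is at most
$$\frac{M-t}{M-t-1}\cdot\frac{m-(t+1)d}{m-td}.$$

Apply Jensen's inequality to the logarithms, average over $S$, and sum over $t=0,\dots,K-2$. The sums telescope to
$$\frac4{C^2}\le\frac M{M-K+1}\Big(1-\frac{(K-1)d}m\Big).$$
Together with $m\ge2Kd$, this is the required lower bound.

*Sufficiency.* Fix $0<\rho<\min\{1/2,\,1-4/C^2\}$. Put $m=\lceil Kd/\rho\rceil$, $s=K+\lceil\sqrt K\rceil$ and $u=\sqrt{8K(L+2)}$. Both $u$ and $\sqrt d$ are $o(\sqrt m)$.

Let $G_0$ be an $m\times Md$ standard Gaussian matrix, and put $A=G_0/(\sqrt m+\sqrt d+u)$. By the Gaussian singular value estimates [2, Thm. 9.26], each of the following inequalities fails with probability at most $e^{-u^2/2}$:
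$$
\begin{aligned}
\sigma_{\max}(G_0[i])&\le\sqrt m+\sqrt d+u,\\
\sigma_{\min}(G_0[S])&\ge\sqrt m-\sqrt{2Kd}-u&&(|S|=2K),\\
\sigma_{\min}(P^\perp_{S\setminus\{i\}}G_0[i])&\ge\sqrt{m-sd}-\sqrt d-u&&(|S|=s,\ i\in S).
\end{aligned}
$$
In the last line, the projection is independent of $G_0[i]$. There are at most $(2K+2)e^{2K(L+1)}$ inequalities, so all of them hold with probability tending to one.

Let $h=x-x'$ be as in Section III. If $|T\cup T'|\le s$, the third inequality gives
$$\|Ah\|_2\ge\big(\sqrt{1-\rho}-o(1)\big)C\varepsilon>2\varepsilon .$$
Otherwise $\|h\|_2\ge K^{1/4}C\varepsilon$, and the second gives
$$\|Ah\|_2\ge\big(1-\sqrt{2\rho}-o(1)\big)K^{1/4}C\varepsilon>2\varepsilon .$$
Thus $A$ is eventually $(K,C)$-identifying. Letting $\rho$ tend to its upper limit completes the proof. ∎

## VI. Conclusion

For fixed $d$, fixed $C>2$ and $M$ polynomial in $K$, exact support recovery under bounded noise takes $\Theta(KL/\log L)$ measurements as $L\to\infty$. It is therefore asymptotically cheaper than the RIP. For long blocks, the optimal tradeoff between $m$ and $C$ has a closed form.

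The gains are asymptotic, and we make no claim about practical problem sizes. Four questions remain open:

- the factor of two in (8);
- the gap in (7) when $d=L^{1-o(1)}$ and $d=o(L)$;
- the optimal order for short blocks when $M$ is superpolynomial in $K$;
- whether a polynomial-time decoder can attain $O(KL/\log L)$.

## VII. Proof of Proposition 1

We precondition so that all sparse vectors lie near one of only $2^{O(K)}$ subspaces. We then use projected gradient iteration, as in model-based compressed sensing [19], [20]. The dyadic levels are modeled on generalized concatenated codes [21].

For $2\le j\le b$, apply Lemma 2 with parameters $(M,K,d,n)=(B,2^{j-1},1,2^{j+1})$. This gives a $2^{j+1}\times B$ matrix $G_j$ with columns of norm at most 1, such that
$$\|G_j\xi\|_2\ge B^{-2}\|\xi\|_2\quad\text{for all $2^j$-sparse }\xi .$$
Let $W_0$ be the vertical stack of $B^{-4j}G_j$, in increasing order of $j$. It has fewer than $4B$ rows, and its columns have norm at most $1/2$. The level $j=b$ shows that
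$$\|W_0\xi\|_2\ge\kappa^{-1}\|\xi\|_2\qquad(\xi\in\mathbb R^B). \tag{18}$$

Suppose $\xi$ has $\ell\ge1$ nonzero entries. Let $j\ge2$ be the least integer with $2^j\ge\ell$. The levels up to $j$ occupy fewer than $16\ell$ rows. Since every $G_{j'}$ has spectral norm at most $\sqrt B$, the remaining part of $W_0\xi$ has norm at most
$$2B^{-4(j+1)}\sqrt B\,\|\xi\|_2\le2B^{-3/2}\|W_0\xi\|_2\le B^{-1}\|W_0\xi\|_2. \tag{19}$$

Put $W=I_K\otimes W_0$. Let $\mathcal S$ be the set of unit vectors of the form $Wu$ with $u$ being $3K$-sparse. The numbers of nonzero entries in the $K$ groups of $u$ can be chosen in at most $\binom{4K}K\le16^K$ ways. By (19), every point of $\mathcal S$ lies within $1/B$ of one of at most $16^K$ coordinate subspaces, each of dimension at most $48K$. So for a standard Gaussian vector $g$,
$$\mathbb E\sup_{z\in\mathcal S}\langle g,z\rangle\le\sqrt{48K}+\sqrt{2K\log16}+\frac{\sqrt{4KB}}B=O(\sqrt K).$$
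By Gordon's theorem [22], a scaled Gaussian matrix $R$ with $c_0K$ rows satisfies, with positive probability,
$$\big|\|Rz\|_2^2-1\big|\le1/4\qquad(z\in\mathcal S). \tag{20}$$
Fix such an $R$ and put $\Phi=RW$. By (20), its columns have norm at most 1.

Let $\mathcal P$ map a vector to a nearest point of $\{Wu:u\text{ is $K$-sparse}\}$. To compute it, solve the least squares problem for each of the $2^B$ supports in each group. Then distribute the budget $K$ among the groups by dynamic programming.

Put $z=Wu$. Starting from $z_0=0$, iterate
$$g_t=z_t+R^{\mathsf T}(v-Rz_t),\qquad z_{t+1}=\mathcal P(g_t).$$
The vectors $z,z_t,z_{t+1}$ lie in a subspace $E$ spanned by at most $3K$ columns of $W$. Since $z_{t+1}$ is at least as close to $g_t$ as $z$ is, the same holds for the projection $P_Eg_t$. By (20),
$$\|z_{t+1}-z\|_2\le2\|P_E(g_t-z)\|_2\le\tfrac12\|z_t-z\|_2+\sqrt5\,\|e\|_2 .$$
Thus $\|z_t-z\|_2\le2^{-t}\|z\|_2+2\sqrt5\,\|e\|_2$. Also $\|z\|_2\le2(\|v\|_2+\|e\|_2)$ by (20). After $O(\log(2+\|v\|_2/\tau))$ iterations, the error is at most $\tau+5\|e\|_2$. Write $z_t=W\hat u$ and apply (18). ∎

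## VIII. Proof of Lemma 2

We use the following estimate [23, Prop. A.3]. Let $G'$ be an $n\times n'$ standard Gaussian matrix with $2\le n'\le n$, and put $\ell=n-n'+1$. Then
$$\mathbb P\Big(\sigma_{\min}(G')\le\frac{u\ell}{e\sqrt n}\Big)\le u^\ell\qquad(u>0). \tag{21}$$

Draw independent $n\times d$ standard Gaussian blocks $G_0[i]$, each conditioned to have spectral norm at most $3\sqrt n$. The unconditioned mean norm is at most $\sqrt n+\sqrt d\le\frac32\sqrt n$. So conditioning multiplies the probability of an event involving $t$ blocks by at most $2^t$.

Put $u_t=\exp(-t(L+3)/(n-2Kd))$. For $|S|=t\le2K$, we have $\ell\ge n-2Kd\ge n/2$. Then (21) gives
$$\mathbb P\Big(\sigma_{\min}(G_0[S])\le\frac{u_t\sqrt n}{2e}\Big)\le2^te^{-t(L+3)} .$$
For $t\ge K$ there are at most $e^{t(L+1)}$ such sets. The total failure probability is therefore at most $\sum_{t\ge1}(2e^{-2})^t<1$. Choose an outcome with no failure, and put $G=G_0/(3\sqrt n)$. Since $6e<17$, the lemma follows. ∎
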